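# Nearest Neighbor Communications for EM-ML Reconstruction: The Critical Mesh Dimension Is Four

Claude

*Autonomous unpublished manuscript*

## Abstract

Each iteration of the EM-ML algorithm for Positron Emission Tomography (PET) multiplies by a large sparse matrix and by its transpose. We ask how many dimensions a mesh of processors needs before nearest neighbor communications cost only a constant factor more than direct communications.

We consider a planar ring scanner with $n\times n$ pixels. The nonzero matrix entries are divided, evenly up to a sufficiently large constant factor, among the $m\le n^2$ processors of a $q$-dimensional mesh. Values and partial sums are passed along trees, and a word is counted once for every link it crosses. For large $m$, the least count per iteration has order $n^2m^{1/q}$ if $q\le3$, and $n^2m^{1/4}$ if $q\ge5$. For $q=4$ both formulas fail. We show that the least count is then $n^2(m\log m)^{1/4}$, up to a factor $O((\log\log m)^{5/4})$. Five dimensions are therefore necessary and sufficient.

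# Chapter 1. Introduction and Overview

## 1.1 Positron Emission Tomography

A PET scanner counts photon pairs that arrive at two detectors of a ring. We use the following geometry. The image is the unit square, divided into $n\times n$ pixels. A concentric circle of radius 1 is divided into $3n$ equal detectors. A *tube* is the convex hull of two detectors, and its *axis* is the line through their midpoints.

The entry $p_{bd}$ of the $P$ matrix is positive exactly when pixel $b$ and tube $d$ overlap in positive area. Tubes that miss the image are dropped. For large $n$, this geometry has three elementary properties:

1. $P$ has $\Theta(n^3)$ nonzero entries.
2. The lines $y=t+sx$, $0\le s\le1$, joining the two detectors of one tube have parameters $(s,t)$ in a set of diameter $O(1/n)$.
3. If $p_{bd}>0$, the center of $b$ is within $O(1/n)$ of the axis of $d$. Distinct axes with slopes in $[0,1]$ have parameters at distance at least a constant times $1/n$.

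## 1.2 EM-ML Algorithm on a Mesh

For counts $n_d^*$, the EM-ML iteration [18, 12] is

$$\lambda_d^*=\sum_b\lambda_bp_{bd},\qquad M_b=\sum_dp_{bd}\frac{n_d^*}{\lambda_d^*},\qquad \lambda_b\leftarrow\lambda_bM_b .$$

The $q$-dimensional mesh has $m=R^q$ processors at the points of $[R]^q$, where $[R]=\{0,\dots,R-1\}$. Links join points at distance 1. A *layout* assigns each nonzero $p_{bd}$ to one processor, which performs the multiplications by that entry. It is *$\kappa$-balanced* if no processor holds more than $\kappa$ times the average number of entries.

Let $w_b$ be the least number of links in a tree containing every processor that holds an entry of row $b$. The value $\lambda_b$ is distributed along this tree, and the sum $M_b$ is collected along it. Define $w_d$ in the same way for column $d$. The *traffic* of one iteration is

$$W=2\sum_bw_b+2\sum_dw_d .$$

On a fully connected network, $W$ is the communication volume of the fine-grain model [4]. The model does not cover coded messages or approximate fast transforms.

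EM-ML has been implemented on hypercubes [5] and on meshes [13]. Partitions of the image that reduce the communication volume are developed in [3, 9]. For a single slice, the volume reported in [9] grows like $\sqrt m$. Olesen [17] partitions $P$ by rows and reduces the number of synchronizations. He closes by suggesting that a reorganized $P$ matrix might allow nearest neighbor communications adapted to the network.

## 1.3 Objectives and Overview

Olesen's suggestion raises a question. If $P$ may be reorganized in any balanced way, which meshes are as good as a fully connected network? The following result answers it.

**Proposition 1.3.1** *Fix $q\ge1$ and a sufficiently large constant $\kappa$. Let $W_q$ be the least traffic of a $\kappa$-balanced layout on the $q$-dimensional mesh. For all sufficiently large $m$ and all $n$ with $m\le n^2$,*

$$W_q=\Theta(n^2m^{1/q})\quad(q\le3),\qquad W_q=\Theta(n^2m^{1/4})\quad(q\ge5),$$

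*and*

$$c\,\frac{n^2(m\log m)^{1/4}}{(\log\log m)^{5/4}}\le W_4\le C\,n^2(m\log m)^{1/4}.$$

Throughout, $c$ and $C$ are positive constants depending at most on $q$ and $\kappa$. Logarithms have base 2, and $m$ is large. The proof has three parts.

**Dimensions other than four.** Chapter 2 uses known tools. The incidences of points and lines form the Heisenberg group, for which a Loomis–Whitney inequality is available [16, 8]. Used in the manner of [10], it gives $W\ge cn^2m^{1/4}$ on every network. We do not claim that bound as new. The dyadic layout in Chapter 2 is related to the tilings with which [7] compares the Heisenberg group and $\mathbb Z^4$. In dimension four it loses a factor $\log m$.

**A lower bound in dimension four.** The Heisenberg group has Hausdorff dimension four but is purely unrectifiable in that dimension [1]. Quantitative obstructions to embedding it are given in [2, 14]. Those results concern Lipschitz maps or maps of bounded variation. A layout need have neither property, since a tree may visit the entries of its row in any order. Chapter 3 obtains an obstruction from the lengths of the trees alone. It uses the principle of Jones [11] that short curves are flat at most scales, and a two-point argument of the kind used by Christ [6].

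**A layout in dimension four.** Chapter 4 constructs space-filling ribbons whose movements at different scales add in squares. Corrugations at successive scales go back to Nash [15], and Tao [19] uses a Nash-type iteration to embed the Heisenberg group in a bounded number of dimensions. Here there is no spare dimension, so each corrugation must preserve area. We control the resulting distortion by feedback.

# Chapter 2. Dimensions Other than Four

## 2.1 Basic Properties and Definitions

Let $\Omega=[0,1)^3$. A point $z=(x,s,y)$ represents the image point $(x,y)$ together with the line of slope $s$ through it. Its projections to B-space and D-space are

$$\pi_Bz=(x,y),\qquad \pi_Dz=(s,y-sx).$$

We read $y$ and $y-sx$ modulo 1, so both projections preserve Lebesgue measure $|\cdot|$. Their fibers are called *B-lines* and *D-lines*. A D-line consists of at most two chords of the image.

Almost every $z$ determines a pixel and a tube with $p_{bd}>0$. Given a $\kappa$-balanced layout, let $f(z)$ be the processor holding this entry. By Property 2, an entry accounts for measure $O(n^{-3})$ in $\Omega$, and a tube for measure $O(n^{-2})$ in D-space. Hence each value of $f$ is taken on measure at most $C/m$. The values of $f$ on a line lie in one or two trees, whose mean size over all lines is $O(W/n^2)$.

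For $a$ and $e$ supported in $[0,1]\times\mathbb R$, the $L^{3/2}\to L^3$ inequality for the planar Radon transform [16] gives

$$\mathcal I(a,e):=\int_{\mathbb R^3}a(x,y)\,e(s,y-sx)\,dx\,ds\,dy\le C\|a\|_{3/2}\|e\|_{3/2}.\tag{2.1}$$

Reduction modulo 1 changes the area of a projection by at most a factor 2. Thus, as in [8], every Borel set $E\subset\Omega$ satisfies

$$|E|^3\le C|\pi_BE|^2|\pi_DE|^2.\tag{2.2}$$

**Proposition 2.1.1** *If $E$ is part of $\Omega$ and is partitioned into sets $E_i$ of measure at most $\omega$, then*

$$|E|\le C\omega^{1/4}\Big(\sum_i|\pi_BE_i|\Big)^{1/2}\Big(\sum_i|\pi_DE_i|\Big)^{1/2}.$$

**Proof.** By (2.2), $|E_i|\le C\omega^{1/4}(|\pi_BE_i||\pi_DE_i|)^{1/2}$. Sum and apply the Cauchy–Schwarz inequality. □

For an integer $r$, the *$r$-tile* containing $z$ has indices

$$i=\lfloor rx\rfloor,\qquad j=\lfloor rs\rfloor,\qquad k=\lfloor r^2y-j(rx-i)\rfloor \bmod r^2 .$$

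The fractional parts of these three quantities are *local coordinates*, which identify the tile with $[0,1)^3$. They preserve B-lines and chords. They multiply volumes by $r^4$ and, up to a factor 2, areas of projections by $r^3$.

## 2.2 Lower Bounds

**Proposition 2.2.1** *A $\kappa$-balanced layout has $W\ge cn^2m^{1/4}$ on every network, and $W\ge cn^2R$ on the mesh.*

**Proof.** Partition $\Omega$ by the value of $f$. Proposition 2.1.1 gives $1\le Cm^{-1/4}(1+W/n^2)$, which is the first bound.

Next divide the mesh into cubes of side $\sigma$. A tree with $w$ links meets $O(1+w/\sigma)$ cubes. Partitioning $\Omega$ by the cube containing $f$ gives

$$1\le C(\sigma/R)^{q/4}\big(1+W/(n^2\sigma)\big).$$

Take $\sigma$ to be a small fixed fraction of $R$. □

## 2.3 Layouts

Let $\Gamma_r$ be the graph on the $r$-tiles in which $(i,j,k)$ is joined to $(i+1,j,k+j)$, $(i,j+1,k)$ and $(i,j,k+1)$, whenever these exist. The *stretch* of a map from $\Gamma_r$ to a mesh is the mean distance between the images of adjacent vertices.

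**Proposition 2.3.1** *Let $r^2\le n$. An injection of $\Gamma_r$ into the mesh with stretch $S$ gives a layout with $O(n^3/r^4)$ entries per processor and $W\le Cn^2(rS+R)$.*

**Proof.** The symmetries of the square divide the tubes into four classes, each equivalent to slopes in $[0,1]$. We lay out each class separately. Joining the four trees of each pixel costs $O(n^2R)$ in total.

Let pixel $b$ have center $(x_b,y_b)$, and let tube $d$ have axis $y=t_d+s_dx$. Assign $p_{bd}$ to the tile of $(x_b,s_d,y_b)$, using $j=r-1$ when $s_d=1$. By Property 3, a tile involves $O(n^2/r^3)$ pixels, each with $O(n/r)$ tubes.

The tiles used by row $b$ and by column $d$ lie, respectively, in

$$\{i=\lfloor rx_b\rfloor,\ |k-r^2y_b+j(rx_b-i)|\le C\},\qquad \{j=j_d,\ |k-r^2t_d-rs_di|\le C\}.$$

Here $j_d$ is the index of $s_d$, and differences are taken modulo $r^2$. These sets induce connected subgraphs. By Property 3, each vertex belongs to $O(n^2/r^3)$ of them. Replacing their edges by shortest paths in the mesh gives traffic $O(n^2r^{-3}\cdot r^4S)$. □

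**Proposition 2.3.2** *If $r=2^J$ and $2^{\lceil4J/q\rceil}\le R$, then $\Gamma_r$ has an injection into $[R]^q$ with stretch at most $C\sum_{t\le J}2^{(4/q-1)t}$.*

**Proof.** Choose a spanning tree of the grid $[r]^2$ that is connected within every dyadic square. Let $\psi(i,j)$ be the increment of $k$ along the tree path from the origin, and put $k'=k-\psi(i,j)\bmod r^2$.

Along a grid edge inside a dyadic square of side $2^t$, $k'$ changes by the signed area of the cycle that the edge closes. This area is at most $4^t$. The fraction of edges whose ends differ in

$$\big(\lfloor i/2^t\rfloor,\ \lfloor j/2^t\rfloor,\ \lfloor k'/4^t\rfloor\big)$$

is therefore at most $C2^{-t}+C\sum_{t'\le t}2^{-t'}4^{t'-t}\le C2^{-t}$.

List the bits of $i,j,k'$ from the least significant, taking one, one and two at a time. Deal them cyclically to the $q$ mesh coordinates. Vertices that agree in the displayed triple are mapped within distance $C2^{4t/q}$. Summing over $t$ proves the claim. □

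The largest admissible $r$ has $cm\le r^4\le m$. Propositions 2.2.1, 2.3.1 and 2.3.2 now prove Proposition 1.3.1 for $q\ne4$.

# Chapter 3. A Lower Bound in Dimension Four

## 3.1 Introduction

At most scales, the two trees passing through $f(z)$ are nearly straight. We will group points by the directions of these trees and by thin plates parallel to both directions. Each tree meets few plates, and each plate holds little work, which conflicts with (2.2).

The directions may vary wildly from point to point, so grouping by direction could lose more than the plates gain. The next section strengthens (2.2) by the amount needed to cancel this loss.

## 3.2 Sets of Low Density

**Proposition 3.2.1** *Let $1/\delta$ be an integer. Suppose that $E\subset\Omega$ occupies at most a fraction $\mu$ of each cube of the grid of side $\delta$. Then*

$$|E|^4\le C(\mu|E|+\delta^{1/2})\,|\pi_BE|^2|\pi_DE|^2.$$

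**Proof.** We may assume $\mu\le1$ and omit the reduction modulo 1. A bar denotes averaging over grid squares of side $\delta$.

For $a$ and $e$ as in (2.1), put $h(x,y)=\int e(s,y-sx)\,ds$. Let $\hat e$ be the Fourier transform in the second variable. Plancherel's theorem gives

$$\|h(\cdot+w)-h\|_2^2=\iint|\hat e(s,\xi)|^2\,\frac{4\sin^2(\pi\xi(w_2-sw_1))}{|\xi|}\,ds\,d\xi\le C|w|\,\|e\|_2^2.$$

Hence $\|h-\bar h\|_2\le C\delta^{1/2}\|e\|_2$. The same argument applies with the roles of $a$ and $e$ exchanged, so

$$|\mathcal I(a,e)-\mathcal I(\bar a,\bar e)|\le C\delta^{1/2}\|a\|_2\|e\|_2.\tag{3.1}$$

Now let $a$ and $e$ be the indicators of $\pi_BE$ and $\pi_DE$, and write $Y=|\pi_BE||\pi_DE|$. The functions $a_1=a\bar a^{-1/3}$ and $e_1=e\bar e^{-1/3}$, with $0/0=0$, have bounded $L^2$ norms. Their averages are $\bar a^{2/3}$ and $\bar e^{2/3}$. By (3.1) and (2.1), the part of $E$ where $\bar a(\pi_Bz)\bar e(\pi_Dz)\le\mu$ has measure at most

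$$\mu^{1/3}\mathcal I(a_1,e_1)\le C\mu^{1/3}Y^{2/3}+C\delta^{1/2}.$$

Put $e^*(s,t)=\sum_{|i|\le3}\bar e(s,t+i\delta)$. On any cube meeting the rest of $E$ we have $\bar a(\pi_Bz)e^*(\pi_Dz)>\mu$ throughout. By the density assumption, the rest of $E$ has measure at most

$$\mu\cdot\mu^{-2/3}\,\mathcal I\big(\bar a^{2/3},(e^*)^{2/3}\big)\le C\mu^{1/3}Y^{2/3}.$$

Thus either $|E|^3\le C\mu Y^2$ or $|E|\le C\delta^{1/2}$. In the second case, multiply (2.2) by $|E|$. □

## 3.3 Choice of Scale

Fix a $\kappa$-balanced layout on $[R]^4$. Put

$$J=\lceil\log R\rceil,\qquad \Lambda=\lceil\log J\rceil,\qquad L=1+\frac{W}{n^22^J}.$$

We may assume $L\le J$, since otherwise the lower bound holds. Scale the mesh by $2^{-J}$ into $[0,1)^4$. Regard $z$ as uniformly random, and let $F_k$ be the dyadic cube of side $2^{-k}$ containing $f(z)$. For $k\le J$, each value of $F_k$ has probability at most $C16^{-k}$.

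For each line, walk around its tree at unit speed, first joining the two trees if there are two. Padding with a pause gives a 1-Lipschitz curve $\gamma:[0,T]\to\mathbb R^4$ with $T$ an integer. The mean of $T$ is at most $CL$.

Each point $z$ of the line has a time $\tau\in2^{-J}\mathbb Z\cap[0,T)$ with $\gamma(\tau)=f(z)$. The *$k$-piece* of $z$ is the dyadic interval of length $2^{-k}$ containing $\tau$. The mean number of $k$-pieces on a line is at most $CL2^k$, and each piece gives $O(1)$ values of $F_k$.

We write $H$ for entropy and $h$ for differential entropy. The first proposition shows that a short piece of a tree serves mainly a short part of its line.

**Proposition 3.3.1** *There is an integer constant $C_0\ge20$ with the following property. Put $\ell=C_0\Lambda$. For each $k\le J$ there are functions $x^*$ and $s^*$ such that, outside a set of measure $1/5$,*

$$|x-x^*(\pi_Dz,F_k)|\le2^{\ell-k},\qquad |s-s^*(\pi_Bz,F_k)|\le2^{\ell-k}.$$

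**Proof.** Write $F=F_k$. We have $H(F)\ge4k-C$, while $H(F\mid\pi_Bz)$ and $H(F\mid\pi_Dz)$ are at most $k+C\Lambda$.

Let $z'$ be a conditionally independent copy of $z$ given $(\pi_Dz,F)$. The map $(\pi_Dz,x,x')\mapsto(\pi_Bz,\pi_Bz')$ is injective for $x\ne x'$ and has Jacobian $|x-x'|$. Therefore

$$h(\pi_Dz,x,x'\mid F)+\mathbb E\log|x-x'|\le2h(\pi_Bz\mid F).$$

The first term equals $-H(F)-H(F\mid\pi_Dz)$. The right side equals $-2H(F)+2H(F\mid\pi_Bz)$. It follows that

$$\mathbb E\log(2^k|x-x'|)\le C\Lambda.$$

On a line with $N$ values of $F$, the probability of $|x-x'|\le\lambda$ is at most $2N\lambda$. Averaging gives $\Pr(2^k|x-x'|\le\lambda)\le CL\lambda$. So the negative part of the logarithm has mean at most $C\Lambda$, and hence so does its positive part.

By Markov's inequality, $\Pr(|x-x'|>2^{\ell-k})\le1/10$ when $C_0$ is large. Fixing a suitable value of $x'$ for each $(\pi_Dz,F)$ gives $x^*$. The symmetry $(x,s,y)\mapsto(s,x,sx-y)$ exchanges the two families of lines and gives $s^*$. □

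**Proposition 3.3.2** *There are an integer $j_0$ with $0\le j_0\le J-9\ell\Lambda$, a number $\epsilon$ with*

$$J^{-1/2}\le\epsilon\le C\Lambda^{5/2}J^{-1/2},$$

*and a pair of vectors $V=(V_B,V_D)$, depending on $z$ and taking $O(\epsilon^{-8})$ values, such that:*

1. *$V_B$ is determined by the B-line of $z$ and its $j_0$-piece.*
2. *Outside a set of measure $1/10$, for all $k$ with $j_0\le k\le j_0+9\ell\Lambda-\ell$, the point $f(z)$ is within $C\epsilon2^{-k}$ of $\gamma(\tau_k)+\mathbb RV_B$. Here $\tau_k$ is the start of its $k$-piece on the B-line.*

*The same statements hold for $V_D$ and D-lines, with the same exceptional set.*

**Proof.** Let $v_i(\tau)$ be the mean velocity of $\gamma$ on the $i$-piece containing $\tau$. This is a dyadic martingale bounded by 1. The quantity $\Delta_i=|v_{i+1}-v_i|$ is constant on each $i$-piece. By orthogonality, $\sum_{i\ge k}\Delta_i^2$ has mean at most 1 on each $k$-piece.

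Put $S=\sum_{i<J}\Delta_i^2$. Expanding $S^a$ and conditioning successively shows that its mean over $[0,T]$ is at most $a!$. So $\exp(S/2)$ has mean at most 2, and at most $2T2^JJ^{-4}$ of the grid times have $S>8\Lambda$.

Apply Proposition 2.1.1 to the points $z$ with such a time, partitioned by processor. Their measure is at most $CLJ^{-2}\le C/J$. At all other points, $\sum_{i<J}\Delta_i\le C\sqrt{\Lambda J}$ on both lines.

Average over disjoint windows of $9\ell\Lambda$ consecutive indices and apply Markov's inequality. We obtain a window starting at some $j_0$ such that, outside a set of measure $1/10$, the sum of $\Delta_i$ over the window is at most

$$\epsilon:=C\ell\Lambda\sqrt{\Lambda/J}$$

on both lines. Let $V_B$ and $V_D$ be the respective values of $v_{j_0}$, rounded to $\epsilon\mathbb Z^4$.

Comparing successive dyadic linear interpolants of $\gamma$ gives

$$|\gamma(\tau)-\gamma(\tau_k)-(\tau-\tau_k)v_k(\tau)|\le\sum_{i\ge k}2^{-i}\Delta_i(\tau)\le\epsilon2^{-k}+C2^{-k-\ell}.$$

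Since $|v_k-v_{j_0}|\le\epsilon$ and $2^{-\ell}\le\epsilon$, the claim follows. □

Put $\delta=2^{-9\ell}$. Let $Z_j$ be the pair consisting of $F_j$ and the $2^j$-tile of $z$. Let $Z_j^+$ record in addition $F_{j+9\ell}$ and the grid cube of side $\delta$ containing $z$ in the local coordinates of that tile.

**Proposition 3.3.3** *For some $j=j_0+9\ell i$ with $0\le i<\Lambda$, the conditional probabilities of the observed value of $V$,*

$$\mu=\Pr(V\mid Z_j),\qquad \mu^+=\Pr(V\mid Z_j^+),$$

*satisfy $\mu^+\le C\mu$ and $\mu\ge\epsilon^9$ outside a set of measure $1/10$.*

**Proof.** Since $H(V)\le C\Lambda$, a telescoping sum gives such a $j$ with $H(V\mid Z_j)-H(V\mid Z_{j+9\ell})\le C$.

A $2^{j+9\ell}$-tile meets only $O(1)$ of the small grid cubes, because the local coordinates vary on it by $O(\delta)$. Thus $Z_j^+$ has $O(1)$ values given $Z_{j+9\ell}$, and

$$\mathbb E\log(\mu^+/\mu)=H(V\mid Z_j)-H(V\mid Z_j^+)\le C.$$

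Also $\mathbb E(\mu/\mu^+)\le1$, which bounds the mean of the negative part of the logarithm. Markov's inequality now gives the first claim. Finally, $\Pr(\mu<\epsilon^9)\le C\epsilon$ because $V$ has $O(\epsilon^{-8})$ values. □

## 3.4 The Lower Bound

**Proposition 3.4.1** *We have $L\ge cJ^{1/4}\Lambda^{-5/4}$.*

**Proof.** Take $j$ from Proposition 3.3.3, and put $k=j+\ell$ and $Z=Z_j$. Remove the three exceptional sets of Section 3.3. The remaining set $E$ has $|E|\ge1/2$.

For each value of $V$, choose a plane through the origin containing $V_B$ and $V_D$. Divide $\mathbb R^4$ into rectangular plates with two sides $2^{-k}$ parallel to this plane and two sides $\epsilon2^{-k}$ perpendicular to it. Partition $E$ into sets $E'$ according to $Z$, $V$ and the plate containing $f(z)$. On each $E'$, $\mu$ is constant.

Such a set occupies at most a fraction $C\mu$ of each level set of $Z_j^+$. It therefore occupies at most this fraction of each small grid cube, and of each level set of $F_{j+9\ell}$. Since $2^{-j-9\ell}\le\epsilon2^{-k}$, the second fact gives

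$$|E'|\le C\mu\epsilon^216^{-k}.$$

The first fact lets us apply Proposition 3.2.1 in local coordinates:

$$|E'|^4\le C\big(\mu|E'|+\delta^{1/2}16^{-j}\big)|\pi_BE'|^2|\pi_DE'|^2.$$

Now $\delta^{1/2}16^{-j}=2^{-\ell/2}16^{-k}\le\epsilon^{20}16^{-k}\le\mu^2\epsilon^216^{-k}$. Consequently

$$|E'|\le C\epsilon^{1/2}2^{-k}\big(\mu\,|\pi_BE'|\,|\pi_DE'|\big)^{1/2}.\tag{3.2}$$

Let $N_B(Z,V_B)$ be the mean, over B-lines, of the number of $k$-pieces carrying a point of $E$ with these values of $Z$ and $V_B$. Define $N_D(Z,V_D)$ likewise.

A piece determines its direction and gives $O(1)$ values of $F_k$. By Proposition 3.3.1, its points in $E$ lie in $O(1)$ segments of the line of length $O(2^{-j})$. They therefore give $O(1)$ values of $Z$, and

$$\sum_{Z,V_B}N_B\le CL2^k,\qquad \sum_{Z,V_D}N_D\le CL2^k.$$

For fixed $V$, Proposition 3.3.2 shows that the points of $E$ on one piece use $O(1)$ plates. Thus, for fixed $Z$ and $V$, the sums of $|\pi_BE'|$ and $|\pi_DE'|$ over plates are at most $CN_B$ and $CN_D$.

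Sum (3.2), applying the Cauchy–Schwarz inequality first over plates, then over $V$, and then over $Z$. Since $\sum_V\mu=1$ for each $Z$,

$$\begin{aligned}
\tfrac12&\le C\epsilon^{1/2}2^{-k}\sum_Z\sum_V(\mu N_BN_D)^{1/2}\\
&\le C\epsilon^{1/2}2^{-k}\sum_Z\Big(\sum_{V_B}N_B\Big)^{1/2}\Big(\sum_{V_D}N_D\Big)^{1/2}\\
&\le C\epsilon^{1/2}L .
\end{aligned}$$

The upper bound on $\epsilon$ completes the proof. □

This proves the lower bound for $W_4$ in Proposition 1.3.1.

# Chapter 4. A Layout in Dimension Four

## 4.1 Introduction

For each $(i,j)$ we will arrange the $r^2$ tiles $(i,j,k)$ in an $r\times r$ square so that adjacent tiles have mean displacement $O(\sqrt{\log r})$. Rescaling the four mesh coordinates then gives stretch $O((\log r)^{1/4})$. We first construct a continuous version.

Add a coordinate $v\in[0,1]$. Let $M$ be the compact quotient of $\mathbb R^3\times[0,1]$ by the maps sending $(x,s,y)$ to

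$$(x+1,s,y),\qquad(x,s+1,y+x),\qquad(x,s,y+1).$$

It has fundamental domain $\Omega\times[0,1]$. Over each $(x,s)$ lies a *ribbon* $(\mathbb R/\mathbb Z)\times[0,1]$. The vector fields $X_1=\partial_x+s\partial_y$ and $X_2=\partial_s$ are well defined on $M$, and their flows preserve measure.

Put $\alpha=128$. We will choose powers of two $H$ and $K$, and a number $\eta$, in the order $1\ll H\ll K\ll1/\eta$. Until they are fixed, $C$ and $c$ do not depend on them. Let $d_k$ be the Riemannian metric with orthonormal frame

$$K^{-k-1}X_1,\qquad K^{-k-1}X_2,\qquad K^{-2k}\partial_y,\qquad\partial_v.$$

We construct Lipschitz maps $T_k:M\to M$ that preserve each ribbon and its area measure, starting with $T_1=\mathrm{id}$. Let $g_k$ be the $(y,v)$ components of $T_1\circ\cdots\circ T_k$, lifted so that $\tilde g_k=g_k-(y,0)$ is a function on $M$. The distortion is measured by the matrix

$$A_k=K^k\big(K^{-2k}\partial_yg_k,\ \partial_vg_k\big),\qquad\det A_k=1.$$

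We use the operator norm, so $|A_k^{-1}|=|A_k|$.

Let $\rho_k(z)$ be the supremum of the radii $\rho$ such that, on the $d_k$-ball of radius $\rho$ about $z$, $A_k$ is $C^1$ and $|A_k^{-1}\nabla A_k|\le1/\rho$. Put $\rho_k(z)=0$ if there is no such radius. On the ball of radius $\rho_k(z)/2$, both $|A_k|$ and $\rho_k$ vary by bounded factors.

## 4.2 The Folding Step

Given $T_1,\dots,T_k$, we construct $T=T_{k+1}$ by performing four tasks:

(i) Divide $M$ into cells.

(ii) Fold the ribbon within each cell.

(iii) Shear the folded ribbon.

(iv) Choose the fold and shear to reduce the existing distortion.

**Re (i).** Divide the $(x,s)$ torus into square *patches* of side $K^{-k-1}$. Over a patch with corner $(x_0,s_0)$, use the coordinates

$$\tilde x=K^{k+1}(x-x_0),\qquad\tilde s=K^{k+1}(s-s_0),\qquad u=K^{2k}\big(y-s_0(x-x_0)\big).$$

Then

$$K^{-k-1}X_1=\partial_{\tilde x}+K^{-2}\tilde s\,\partial_u,\qquad K^{-k-1}X_2=\partial_{\tilde s}.\tag{4.1}$$

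So $d_k$ is comparable to the Euclidean metric in $(\tilde x,\tilde s,u,v)$, and $d_{k+1}$ to the Euclidean metric in $(K\tilde x,K\tilde s,K^2u,v)$. Cutting at the multiples of $H$ in $u$ gives the *cells*.

Let $\tau$ be the distance of $(\tilde x,\tilde s)$ from the boundary of the unit square. Fix a smooth $\chi(\tilde x,\tilde s)\in[0,1]$ with $\chi=0$ for $\tau\le\eta/2$, $\chi=1$ for $\tau\ge\eta$, and $|\nabla\chi|\le C/\eta$.

Put $\Phi=|A_k|^8(1+\rho_k^{-1/2})$. By averaging over translates of the patch grid, choose one for which

$$\int_M\Phi\,\big(\tau^{-1/2}+\eta^{-1}\mathbf 1_{\tau<2\eta}\big)\le C\int_M\Phi.\tag{4.2}$$

**Re (ii).** Each cell has a parameter $\omega\in\{\alpha^{-1},\alpha\}$. Cut it into columns of $u$-width $\omega/K$; their number is even. On each column let $\xi\in[0,1]$ be an affine coordinate, running in opposite directions on consecutive columns. With $\theta=1-\chi\cdot(1-1/(\alpha K))$, the fold is

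$$(\xi,v)\mapsto\begin{cases}(\xi/\theta,\ 1-\theta+\theta v)&\text{if }\xi\le\theta v,\\(v,\ 1-\theta-\xi+2\theta v)&\text{if }\theta v\le\xi\le1-\theta+\theta v,\\((\xi-1+\theta)/\theta,\ \theta v)&\text{otherwise.}\end{cases}$$

The three affine pieces have determinant 1, and their images tile the column. They agree on common edges, including edges between columns and between cells. We call these edges *creases*. For $\chi=0$ the fold is the identity. For $\chi=1$ the ribbon runs up and down the columns.

**Re (iii).** Each cell also has a parameter $\sigma$ with $|\sigma|\le\alpha^2$. Let $\psi(u)\in[0,1]$ be a smooth function that vanishes near the ends of the cell and equals 1 beyond distance $C$ from them. We require $|\psi'|\le\alpha^{-2}$ and higher derivatives bounded independently of $H$.

With $\beta(u)=\chi\sigma\psi(u)$, define the shear $(u,v)\mapsto(u_1,v_1)$ by

$$u_1=u+\beta(u)(v_1-\tfrac12),\qquad v=v_1+\tfrac12\beta'(u)(v_1^2-v_1).$$

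The maps from $(u,v_1)$ to $(u,v)$ and to $(u_1,v_1)$ are diffeomorphisms of the cell. Both have Jacobian $1+\beta'(u)(v_1-\frac12)\in[\frac12,\frac32]$. So the shear preserves area, and it is uniformly bi-Lipschitz on each ribbon.

Let $T$ be the fold followed by the shear. It preserves every cell and is the identity near patch boundaries. The chain rule gives

$$A_{k+1}=(A_k\circ T)\,U_{k+1},\qquad U_{k+1}=\partial_{(u,v)}T\cdot\operatorname{diag}(K^{-1},K).$$

For the fold alone, the matrix $U_{k+1}$ is

$$\begin{pmatrix}0&\pm\omega\\\mp1/\omega&2\theta K\end{pmatrix}\ \text{ on the middle piece},\qquad\operatorname{diag}\big((\theta K)^{-1},\theta K\big)\ \text{ on the others}.$$

Thus $|U_{k+1}|\le C$ where $\chi=1$, and $|U_{k+1}|\le CK$ everywhere.

The *core* consists of the points where $\chi=1$, the middle formula applies, and the shear is applied in the region $\psi\equiv1$. It omits only a fraction $C/H$ of the part of a cell where $\chi=1$. On the core, the columns of $U_{k+1}$ are

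$$\mp\omega^{-1}(\sigma,1)^T\qquad\text{and}\qquad\pm\omega(1,0)^T+2\alpha^{-1}(\sigma,1)^T.\tag{4.3}$$

**Re (iv).** Call a cell *clean* if it contains a point $z^*$ with $\rho_k(z^*)\ge H^2$. In a clean cell put $A=A_k(z^*)$, and choose a unit vector $\zeta$ with $|A\zeta|\le1$.

- If $|\zeta_2|\ge\alpha^{-2}$, take $\sigma=\zeta_1/\zeta_2$ and $\omega=\alpha^{-1}$. Then $|A(\sigma,1)^T|\le\alpha^2$.
- Otherwise take $\sigma=0$ and $\omega=\alpha$. Then $|A(1,0)^T|\le2+2\alpha^{-2}|A|$.

In both cases (4.3) gives $|AU_{k+1}|\le5|A|/\alpha+C$ on the core. Throughout a clean cell, $|A_k-A|\le C|A|/H$. For large $H$ it follows that

$$|A_{k+1}|\le\tfrac14|A_k\circ T|+C\quad\text{on the core of a clean cell.}\tag{4.4}$$

In all other cells take $\sigma=0$ and $\omega=\alpha$.

## 4.3 Aspects of Distortion and Cancellation

**Proposition 4.3.1** *The constants $H$, $K$ and $\eta$ can be chosen so that $\sup_k\|A_k\|_8<\infty$.*

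**Proof.** Put $a_k=\int|A_k|^8$ and $b_k=\int|A_k|^8\rho_k^{-1/2}$. Since $A_1$ is constant, $a_1<\infty$ and $b_1=0$. We change variables by the measure-preserving map $T$ without further comment.

We first bound $a_{k+1}$. On the cores of clean cells use (4.4). On the rest of a clean cell where $\chi=1$, use that $|A_k|$ is nearly constant on the cell. On cells that are not clean, use $1\le H\rho_k^{-1/2}$. Where $\chi<1$, use (4.2). The result is

$$a_{k+1}\le(\tfrac14+C/H)a_k+CHb_k+CK^8\eta(a_k+b_k)+C.\tag{4.5}$$

To bound $b_{k+1}$, let $\Delta(z)$ be the distance in the $(u,v)$ coordinates from $z$ to the images under $T$ of the creases in its ribbon. We claim that

$$\rho_{k+1}\ge\begin{cases}cK\min(\tau,\rho_k,\Delta)\circ T&\text{if }\tau\ge2\eta,\\K^{-C}\eta\,\min(1,\rho_k,\Delta)\circ T&\text{if }\tau<2\eta.\end{cases}\tag{4.6}$$

Write $U=U_{k+1}$. Away from creases,

$$A_{k+1}^{-1}\nabla A_{k+1}=U^{-1}\big[(A_k^{-1}\nabla A_k)\circ T\cdot\nabla T\big]U+U^{-1}\nabla U.$$

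Where $\tau\ge\eta$, the map $T$ is $(C/K)$-Lipschitz from $d_{k+1}$ to $d_k$, and $|\nabla U|\le C/K$. The ball of the first radius in (4.6) stays in this region, avoids the creases, and maps into the ball defining $\rho_k$. This proves the first case.

For the second case, $|\nabla T|$, $|\nabla U|$ and the speed at which the creases move with $(\tilde x,\tilde s)$ are all at most $K^C/\eta$. The same argument applies. If the ball crosses a patch boundary, it lies where $T$ is the identity.

Now consider a ribbon with $\chi=1$. The images of its creases are arcs of length $O(1/K)$ within $O(1/K)$ of its edges, with $O(1)$ arcs per column. In a disc of radius $\varrho\le1$ centered in the ribbon, the set $\{\Delta\le\lambda\}$ therefore has relative area at most $C\lambda/\varrho$. So $\Delta^{-1/2}$ has mean at most $C\varrho^{-1/2}$ on that disc.

Take $\varrho=\min(1,\rho_k)/10$ at each center. On these discs $|A_k|$ and $\varrho$ vary by bounded factors, so Fubini's theorem gives

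$$\int_{\text{ribbon}}|A_k|^8\Delta^{-1/2}\le C\int_{\text{ribbon}}\Phi.$$

In any other ribbon there are $O(K)$ crease images per unit length, and the inequality holds with $CK$ in place of $C$. Combining this with (4.6) and (4.2) yields

$$b_{k+1}\le\big(CK^{-1/2}+K^C\eta^{1/2}\big)(a_k+b_k).\tag{4.7}$$

Choose $H$ large, then $K$ large, then $\eta$ small. Inequalities (4.5) and (4.7) give

$$a_{k+1}+K^{1/4}b_{k+1}\le\tfrac12\big(a_k+K^{1/4}b_k\big)+C,$$

which proves the proposition. □

From now on $H$, $K$ and $\eta$ are fixed and absorbed into the constants. Let $X$ be $X_1$ or $X_2$, let $e^{tX}$ be its flow, and write $\delta_tg=g\circ e^{tX}-g$.

**Proposition 4.3.2** *For $|t|\le K^{-k}$, we have $\|\delta_t(X\tilde g_k)\|_2\le C$.*

**Proof.** By (4.1), $dT_i(X)=X+K^iw_i$, where $w_i$ is tangent to the ribbon and is bounded in the frame $(K^{-2(i-1)}\partial_y,\partial_v)$. Away from the creases of $T_i$, both $w_i$ and $U_i$ have bounded derivatives in the metric $d_i$. The $\lambda$-neighborhood of these creases has measure at most $C\lambda$.

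Let $z_k$ be uniform on $M$, and put $z_{i-1}=T_iz_i$. Every $z_i$ is uniform. The chain rule gives

$$X\tilde g_k(z_k)=K\sum_{i=2}^kA_{i-1}(z_{i-1})\,w_i(z_i).\tag{4.8}$$

Move $z_k$ along the flow for time $t$, and denote the resulting points by $z_i'$. In the corresponding frames, the derivative of $T_{i+1}\circ\cdots\circ T_l$ along the ribbon is $K^{i-l}A_i(z_i)^{-1}A_l(z_l)$. So $z_i$ moves with $d_i$-speed at most

$$CK^i\Big(1+|A_i(z_i)|\sum_{l=i}^{k-1}|A_l(z_l)|\Big).$$

By Proposition 4.3.1, its path has mean length at most $C(1+k-i)K^{i-k}$.

Put $\lambda=K^{(i-k)/2}$. Except with probability $C(1+k-i)\lambda$, the path has length at most $\lambda$ and avoids the creases. With $\vartheta=K^{-1/20}<1$, it follows that

$$\|U_i(z_i')-U_i(z_i)\|_8+\|w_i(z_i')-w_i(z_i)\|_8\le C\vartheta^{k-i}.$$

Since $A_i(z_i)=A_1U_2(z_2)\cdots U_i(z_i)$, we have the telescoping identity

$$A_i(z_i')-A_i(z_i)=\sum_{l=2}^iA_{l-1}(z_{l-1})\big[U_l(z_l')-U_l(z_l)\big]A_l(z_l')^{-1}A_i(z_i').$$

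Hölder's inequality with four factors in $L^8$ bounds its $L^2$ norm by $C\vartheta^{k-i}$. Hence the $i$th term of (4.8) changes by at most $C\vartheta^{k-i}$ in $L^2$. Summing over $i$ proves the claim. □

**Proposition 4.3.3** *Let $r=K^N$. For $|t|\le2/r$, we have $\|\delta_t\tilde g_N\|_2\le C\sqrt{\log r}/r$.*

**Proof.** The map $T_{k+1}$ preserves area within each cell of each ribbon. Poincaré's inequality on these rectangles gives

$$\|g_{k+1}-g_k\|_2\le CK^{-k}\|A_k\|_2\le CK^{-k}.$$

Write $g=\tilde g_N$. Then $\|g-\tilde g_k\|_2\le CK^{-k}$ for $k\le N$, and in particular $\|g\|_2\le C$.

For $1/r\le t\le1/K$, choose $k$ with $K^{-k-1}<t\le K^{-k}$. Integrating Proposition 4.3.2 along the flow gives $\|\delta_t\delta_t\tilde g_k\|_2\le Ct$. Hence $\|\delta_t\delta_tg\|_2\le Ct$.

Put $\phi(t)=\|\delta_tg\|_2^2/t^2$. By the parallelogram law,

$$\phi(t)=\phi(2t)+\frac{\|\delta_t\delta_tg\|_2^2}{4t^2}\le\phi(2t)+C.$$

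Since $\phi(t)\le C$ for $t\ge1/K$, we obtain $\phi(t)\le C\log r$ for $t\ge1/r$. Every time in $[-2/r,2/r]$ is a difference of two times in $[1/r,3/r]$, which completes the proof. □

## 4.4 Placement on the Mesh

**Proposition 4.4.1** *For $r=K^N$ there is a bijection from $\Gamma_r$ to $[r]^4$ with stretch at most $C(\log r)^{1/4}$.*

**Proof.** Identify each tile with its product with $[0,1]$. Regard $g_N$ as taking values in the cylinder $(\mathbb R/\mathbb Z)\times[0,1]$.

Choose a random edge of $\Gamma_r$. Let $z$ be uniform in one of its tiles, and let $z'$ be independent and uniform in the same tile or in the other. We can pass from $z$ to $z'$ in four moves: flow along $X_1$, flow along $X_2$, change $y$ by $O(r^{-2})$, and change $v$. The two flow times are at most $2/r$.

The joint law of $z$ and the four parameters has bounded density relative to independent uniform choices. Proposition 4.3.3 controls the first two moves, and Proposition 4.3.1 the last two. Thus

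$$\mathbb E\operatorname{dist}\big(g_N(z),g_N(z')\big)\le C\sqrt{\log r}/r.\tag{4.9}$$

Divide the cylinder into $r^2$ squares of side $1/r$. Fix $(i,j)$. Since $g_N$ preserves area on each ribbon, the probabilities that a point of tile $(i,j,k)$ lands in a given square form a doubly stochastic matrix. By Birkhoff's theorem, they are the marginals of a random bijection from these $r^2$ tiles to the squares.

Compare the squares assigned to both ends of an edge with the image of an independent point in its first tile. By (4.9), some choice of bijections has mean displacement $O(\sqrt{\log r})$, measured in squares. A cycle can be placed on a path with adjacent vertices at distance at most 2. We therefore obtain a map $G=(G_1,G_2):\Gamma_r\to[r]^2$ that has stretch $O(\sqrt{\log r})$ and is bijective for each $(i,j)$.

Let $\nu\le r$ be a power of two comparable to $(\log r)^{1/4}$. Write $i=i_1r/\nu+i_0$ with $0\le i_0<r/\nu$, and apply the bijection of $[r]^2$

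$$(i,G_1)\mapsto\big(\nu i_0+(G_1\bmod\nu),\ \ i_1r/\nu+\lfloor G_1/\nu\rfloor\big).$$

Do the same with $(j,G_2)$. A fraction $O(\nu/r)$ of the edges change $i_1$ or $j_1$, and these have length at most $4r$. Any other edge has length at most $C\nu$ plus $1/\nu$ times its displacement under $G$. The stretch is therefore $O(\nu+\sqrt{\log r}/\nu)$. □

Take $r$ to be the largest power of $K$ not exceeding $R$. Then $cm\le r^4\le m\le n^2$. Propositions 4.4.1 and 2.3.1 give a balanced layout with $W\le Cn^2(m\log m)^{1/4}$. This completes the proof of Proposition 1.3.1.

# Chapter 5. Conclusions and Future Work

## 5.1 Conclusions

For the planar scanner, with at most one processor per pixel and work balanced up to a large constant factor, we have shown the following as $m$ grows:

- A mesh of dimension at least five has the same order of traffic as a fully connected network.
- No mesh of dimension at most four does, however the $P$ matrix is reorganized.
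- In dimension four the penalty is $(\log m)^{1/4+o(1)}$.

The exponent in the penalty comes from two square roots. Movements at $\log m$ scales add in squares, which gives $\sqrt{\log m}$. Two mesh coordinates can then be compressed at the expense of the other two, which takes a second square root.

## 5.2 Future Work

The bounds for $W_4$ differ by a factor $(\log\log m)^{5/4}$, and we have not removed this gap. The constants in Chapter 4 are large, so that construction is not proposed as a practical layout. It would also be useful to treat nearly exact load balance, the traffic on the busiest link, and fully three-dimensional scanners.

# Bibliography

[1] Ambrosio, L. and Kirchheim, B. Rectifiable sets in metric and Banach spaces. *Math. Ann.*, 318:527–555, 2000.

[2] Austin, T., Naor, A., and Tessera, R. Sharp quantitative nonembeddability of the Heisenberg group into superreflexive Banach spaces. *Groups Geom. Dyn.*, 7:497–522, 2013.

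[3] Buurlage, J. W., Bisseling, R. H., and Batenburg, K. J. A geometric partitioning method for distributed tomographic reconstruction. *Parallel Computing*, 81:104–121, 2019.

[4] Çatalyürek, Ü. V. and Aykanat, C. A fine-grain hypergraph model for 2D decomposition of sparse matrices. In *Proc. IPDPS*, 2001.

[5] Chen, C. M., Lee, S. Y., and Cho, Z. H. Parallelization of the EM algorithm for 3-D PET image reconstruction. *IEEE Trans. Med. Imaging*, 10:513–522, 1991.

[6] Christ, M. Quasiextremals for a Radon-like transform. Preprint, 2011.

[7] Delabie, T., Koivisto, J., Le Maître, F., and Tessera, R. Quantitative measure equivalence between amenable groups. *Ann. H. Lebesgue*, 5:1417–1487, 2022.

[8] Fässler, K., Orponen, T., and Pinamonti, A. Planar incidences and geometric inequalities in the Heisenberg group. arXiv:2003.05862, 2020.

[9] Hidayetoğlu, M. et al. Petascale XCT: 3D image reconstruction with hierarchical communications on multi-GPU nodes. arXiv:2009.07226, 2020.

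[10] Irony, D., Toledo, S., and Tiskin, A. Communication lower bounds for distributed-memory matrix multiplication. *J. Parallel Distrib. Comput.*, 64:1017–1026, 2004.

[11] Jones, P. W. Rectifiable sets and the traveling salesman problem. *Invent. Math.*, 102:1–15, 1990.

[12] Lange, K. and Carson, R. EM reconstruction algorithms for emission and transmission tomography. *J. Comput. Assisted Tomography*, 8:306–316, 1984.

[13] McCarthy, A. W. and Miller, M. I. Maximum likelihood SPECT in clinical computation times using mesh-connected parallel computers. *IEEE Trans. Med. Imaging*, 10:426–436, 1991.

[14] Naor, A. and Young, R. Foliated corona decompositions. *Acta Math.*, 229:55–200, 2022.

[15] Nash, J. $C^1$ isometric imbeddings. *Ann. of Math.*, 60:383–396, 1954.

[16] Oberlin, D. M. and Stein, E. M. Mapping properties of the Radon transform. *Indiana Univ. Math. J.*, 31:641–650, 1982.

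[17] Olesen, S. P. *Parallel Computation for Positron Emission Tomography with Reduced Processor Communications.* PhD thesis, University of Tennessee, Knoxville, 1996.

[18] Shepp, L. A. and Vardi, Y. Maximum likelihood reconstruction for emission tomography. *IEEE Trans. Med. Imaging*, 1:113–122, 1982.

[19] Tao, T. Embedding the Heisenberg group into a bounded-dimensional Euclidean space with optimal distortion. *Rev. Mat. Iberoam.*, 37:1–44, 2021.
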